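# How Many Batches Are Needed to Detect a Step Anomaly with Unknown Endpoints in Periodic Poisson Counts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of a recurring anomaly is studied for a periodic Poisson process with known baseline, when each period is reported only through its counts in $E$ batches. The anomaly multiplies the baseline by a step function with $K\ge2$ unknown, separated jumps, whose values lie in a known finite set on one side of $1$. Performance is the worst-case excess of delay, measured in nats, over $\log\beta$, where $\beta$ is the mean time to false alarm. As $\beta\to\infty$, batches chosen in advance are shown to force an excess of order $\min(1,K/E)\log\beta$. If the batches may be moved between periods in response to the counts, the optimal excess is of order $\sqrt{K\log\beta}$ with one batch per step. With $p\ge1$ further batches it is $(K+\Theta(K^2/p))\log\log\beta$. The bounds hold for both Pollak's and Lorden's criteria, with constants independent of $K$ and $E$.

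**Index Terms:** Periodic count data, change detection, batching, adaptive sensing, lower bounds

## 1. Introduction

Counts of people, vehicles and social media posts follow daily or weekly cycles, and one cycle can contain a very large number of samples. Banerjee, Whipps, Gurram and Tarokh [1] handle this by splitting the cycle into $E$ batches with one parameter each. For finitely many post-change parameters, they obtain delay $O(\log\beta)$ at mean time to false alarm $\beta$. For Poisson data, their likelihood ratio over a whole period depends only on the $E$ batch counts.

These counts lose nothing if the anomaly starts and ends at batch boundaries, but an unforeseen event need not do so. We determine how well any rule based on $E$ batch counts per period can perform when the endpoints are unknown. The main points are the following.

1. We assume a known baseline and an anomaly with $K\ge2$ separated jumps and finitely many possible levels, all on one side of the baseline. Changes and decisions occur at period boundaries. We measure the excess of information times delay over $\log\beta$. See Definitions 1–3.

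2. We prove the following lower bounds on this excess for all rules (Theorem 4.2).

   | Batches | Excess is at least |
   |---|---|
   | chosen in advance | $c\min(1,K/E)\log\beta$ |
   | movable, $E\le K$ | $c\,\frac{K+1-E}{K}\log\beta$ |
   | movable, $E=K+1$ | $c\sqrt{K\log\beta}$ |
   | movable, $E=K+1+p$ with $p\ge1$ | $(K+cK^2/p-o(1))\log\log\beta$ |

3. We construct rules that attain the first, third and fourth bounds with a larger constant in place of $c$ (Theorem 5.2). With unbatched data the excess is at most $(K+o(1))\log\log\beta$. Thus the term $K^2/p$ is due to batching, and no finite number of batches removes it.

4. The closest work on periodic data gives first-order optimality for finitely many post-change laws [2], or for an unknown subset of finitely many slots [3], with every sample observed. Bounded excess is known for an unknown subset of finitely many fully observed sensors [4]. The bounds for adaptive sensing in [5], [6] are of first order. An unknown regular parameter is known to cost half an iterated logarithm in sequential testing [7]. Our term $K\log\log\beta$ is the counterpart of Merhav's coding cost of $\log n$ per jump [8]. Logarithmic and square-root regimes also occur in other learning problems, such as pricing [9]. To our knowledge, the cost of batching has not been determined before.

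## 2. Analysis of an Example

Suppose the baseline is $b$ counts per hour and the rate doubles from 7:30 to 8:30 each day. A day then carries $b(2\log2-1)\approx0.386b$ nats of evidence. With hourly batches, the detector instead sees two hours at rate $1.5b$, which carry about $0.216b$ nats. The best first-order delay is about $1.8$ times as long.

Three batches would lose nothing if they were cut at 7:30 and 8:30. However, these times must be learned from the batch counts. A long batch says little about the location of a jump, because its count is noisy. A short batch says much more, but it takes two nearby cuts, which leaves none for the other jump. A fourth batch removes this conflict. Our results, with $K=2$, show that three movable batches give excess of order $\sqrt{\log\beta}$, and four give order $\log\log\beta$.

## 3. Mathematical Model and Problem Formulation

Periods $n=1,2,\dots$ carry independent Poisson processes on $[0,1)$. Before the change the intensity is a known constant $\theta>0$. Any known positive baseline reduces to this case when phase is measured by normalized cumulative intensity. From period $\gamma$ onward the intensity is $\theta\rho(t)$. Counting in $T$ equal slots gives the periodic Poisson model of [1]. We allow arbitrary real endpoints, which corresponds to a high sampling rate.

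Fix $\alpha\in(0,1/2]$ and a finite set $\Lambda$ with at least two elements, contained either in $[1,\infty)$ or in $(0,1]$.

**Definition 1.** For $K\ge2$, the class $\mathcal S_K$ consists of the functions equal to $\rho_k$ on $[a_k,a_{k+1})$, $0\le k\le K$, where $a_0=0$, $a_{K+1}=1$, and
$$\rho_k\in\Lambda,\qquad \rho_k\ne\rho_{k-1},\qquad a_{k+1}-a_k\ge d_0:=\frac{\alpha}{K+1}.$$

**Definition 2.** An *$E$-batch rule* chooses at most $E-1$ cuts in $(0,1)$ before each period. It observes the count $Y_n(B)$ in each resulting interval $B$, and it raises an alarm at a stopping time $\tau\ge1$. The cuts may depend on earlier counts and on independent randomization. The rule is *open-loop* if they do not depend on the counts.

Let $\mathcal F_n$ be generated by the randomization and the observations through period $n$. We take the cuts to be defined for all $n$, even after the alarm. Write
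$$p=E-K-1,\qquad L=\log\beta .$$
Constants $c,C>0$ depend only on $\theta,\Lambda,\alpha$, and may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to fixed $K$ and $E$.

Put $\phi(u|v)=u\log(u/v)-u+v$. The information in one unbatched period is $I(\rho)=\theta\int_0^1\phi(\rho|1)$. The delays of Pollak [10] and Lorden [11] are
$$\underline D(\rho)=\sup_\gamma \mathbb E_{\gamma,\rho}[\tau-\gamma+1\mid\tau\ge\gamma],\qquad 
\overline D(\rho)=\sup_\gamma\operatorname{ess\,sup}\mathbb E_{\gamma,\rho}[(\tau-\gamma+1)^+\mid\mathcal F_{\gamma-1}].$$

**Definition 3.** The *excess delays* of a rule with $\mathbb E_\infty\tau\ge\beta$ are
$$\underline X=\sup_{\rho\in\mathcal S_K}I(\rho)\underline D(\rho)-L,\qquad \overline X=\sup_{\rho\in\mathcal S_K}I(\rho)\overline D(\rho)-L .$$

Since $\underline X\le\overline X$, we bound $\underline X$ from below and $\overline X$ from above.

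Let $\bar\rho$ be the function equal, on each batch $B$ of period $n$, to the average $\bar\rho_B$ of $\rho$ over $B$. The likelihood ratio of that period is
$$\ell_n(\rho)=\prod_B\bar\rho_B^{\,Y_n(B)}e^{-\theta|B|(\bar\rho_B-1)}.$$
After the change,
$$\mathbb E[\log\ell_n(\rho)\mid\mathcal F_{n-1}]=I(\rho)-G_n,\qquad G_n=\theta\int_0^1\phi(\rho|\bar\rho).\tag{1}$$
Thus $G_n$ is the information lost to batching. If $Y_n$ is the total count of the period, then
$$|\log\ell_n|\le C(1+Y_n),\qquad 0\le G_n\le C\min\Big\{1,\sum_{k=1}^K\operatorname{dist}\big(a_k,\text{cuts}\cup\{0,1\}\big)\Big\}.\tag{2}$$
For the last bound, note that $\bar\rho$ minimizes $\int\phi(\rho|\cdot)$ among functions constant on batches. Compare it with the function obtained by moving every jump to its nearest batch boundary.

At least a third of the steps have $\rho_k\neq1$. Hence there is a constant $\mu>0$ such that
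$$\pm\Big(\theta\int_0^1\rho-\theta\Big)\ge\mu\quad\text{for all }\rho\in\mathcal S_K,\tag{3}$$
with the sign determined by $\Lambda$. The total $Y_n$ is always observed. By data processing there is therefore a constant $r<1$ such that, for any cuts,
$$I(\rho)-G_n\ge c,\qquad \mathbb E_\infty[\ell_n^{1/2}\mid\mathcal F_{n-1}]=\mathbb E_{\gamma,\rho}[\ell_n^{-1/2}\mid\mathcal F_{n-1}]\le r\quad(n\ge\gamma).\tag{4}$$

## 4. Lower Bounds for Anomaly Detection

We use a subfamily of $\mathcal S_K$ with known levels. Let $\delta=1/(2K+2)$. Let $U_k\subset J_k$ be the open intervals centered at $k/(K+1)$ of lengths $\delta$ and $2\delta$. The windows $J_1,\dots,J_K$ are disjoint. Under the prior $\pi$, the levels alternate between two fixed elements of $\Lambda$, and the jumps $a_k$ are independent and uniform on $U_k$.

### 4.1. Bound on the Information Lost to Batching

**Lemma 4.1.** *Let $\rho\sim\pi$ and $\gamma=1$. For all sufficiently large $m$, depending on $K$ and $E$ but not on the rule,*
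$$\mathbb E\sum_{t=1}^mG_t\ge c\cdot\begin{cases}\min(1,K/E)\,m&\text{for open-loop rules},\\ |p|\,m/K&\text{if }p<0,\\ \sqrt{Km}&\text{if }p=0,\\ (K^2/p)\log m&\text{if }p\ge1.\end{cases}$$

*Proof.* Let $\Gamma_{k,t}$ consist of the two ends of $J_k$ and the cuts of period $t$ inside $J_k$. Put $d_{k,t}=\operatorname{dist}(a_k,\Gamma_{k,t})$. The interval of radius $d_{k,t}$ around $a_k$ lies in $J_k$ and in a single batch, and $\rho$ takes different values on its two halves. Since $\phi(u|v)\ge c(u-v)^2$ on the convex hull of $\Lambda$,
$$G_t\ge c\sum_kd_{k,t}.\tag{5}$$
It suffices to bound $S=\sum_{t\le m}\sum_k\mathbb Ed_{k,t}$.

A window with no cut has $d_{k,t}\ge\delta/2$. If $p<0$, there are at least $|p|$ such windows in every period. This proves that case.

*Distance and entropy.* Let $h$ denote differential entropy, and suppose $\Gamma_{k,t}$ is $\mathcal G$-measurable. Compare the conditional density of $a_k$ with the equal mixture of Laplace densities of scale $\mathbb Ed_{k,t}$ centered at the points of $\Gamma_{k,t}$. Nonnegativity of relative entropy and Jensen's inequality give
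$$h(a_k\mid\mathcal G)\le\log\big(6\,\mathbb Ed_{k,t}\;\mathbb E|\Gamma_{k,t}|\big).$$
We have $\sum_k|\Gamma_{k,t}|\le3K+p$. Averaging over $k$ and using concavity of the logarithm yields
$$\sum_k\mathbb Ed_{k,t}\ge\frac{K}{6(3+p/K)}\exp\Big\{\frac1K\sum_kh(a_k\mid\mathcal G)\Big\}.\tag{6}$$
For an open-loop rule take $\mathcal G=\mathcal F_0$. Every entropy is then $\log\delta$, which proves that case.

*Rate of learning.* Now let $p\ge0$ and $\mathcal G=\mathcal F_{t-1}$. Given $w\le\delta$, divide $U_k$ into equal cells with length in $[w/2,w]$. Obtain $a'$ from $a$ by resampling $a_k$ uniformly within its cell. Conditioning on the cell and on the other jumps, and using convexity of the Kullback–Leibler divergence, gives
$$h(a_k\mid\mathcal F_{t-1})\ge\log(w/2)-\mathbb E\,\mathrm{KL}\big(\mathbb P_a|_{\mathcal F_{t-1}}\,\big\|\,\mathbb P_{a'}|_{\mathcal F_{t-1}}\big).\tag{7}$$

Expand the divergence by the chain rule. Let $O_k$ be the interval between $a_k$ and $a_k'$. Since $\phi(u|v)\le(u-v)^2/v$, one period contributes at most
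$$C\sum_B\frac{|B\cap O_k|^2}{|B|}.$$
This is always at most $Cw$. If $J_k$ contains at most one cut, every batch meeting $O_k$ reaches an end of $J_k$, and so has length at least $\delta/2$. The contribution is then at most $CKw^2$.

There are at most $K+p$ cuts. So the number of windows with two or more cuts is at most $p$ plus the number with none. In period $s$, the latter number is at most $(2/\delta)\sum_kd_{k,s}\le6K\sum_kd_{k,s}$. Averaging (7) over $k$ and inserting it in (6), we obtain
$$\sum_k\mathbb Ed_{k,t}\ge\frac{cKw}{3+p/K}\exp\Big\{-Cw\min\Big(t,\frac{pt}K+S\Big)-CKw^2t\Big\}.\tag{8}$$

Let $p=0$. We may assume $S\le\sqrt{Km}$. With $w=(Km)^{-1/2}$, the exponent in (8) is at least $-C$ for all $t\le m$. Summing over $t$ gives $S\ge c\sqrt{Km}$.

Let $p\ge1$. We may assume $S\le m^{1/4}$. For $\sqrt m\le t\le m$, take $w=\max(1,K/p)/t$. For large $m$ the exponent is again at least $-C$, so the right side of (8) is at least $cK^2/(pt)$. Summing over these $t$ completes the proof. ∎

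### 4.2. Bound on the Excess Delay

The usual selection of one unfavorable change point loses a term of order $\log L$, which is too much here. We instead average over change points with weights $\mathbb P_\infty(\tau\ge\gamma)$, as in the analysis of the Shiryaev–Roberts procedure [12].

**Theorem 4.2.** *For all sufficiently large $\beta$, every $E$-batch rule with $\mathbb E_\infty\tau\ge\beta$ satisfies*
$$\underline X\ge\begin{cases}c\min(1,K/E)\,L&\text{if it is open-loop},\\ c\,|p|\,L/K&\text{if }p<0,\\ c\sqrt{KL}&\text{if }p=0,\\ (K+cK^2/p-o(1))\log L&\text{if }p\ge1,\end{cases}$$
*where the $o(1)$ term is uniform over rules.*

*Proof.* Truncating $\tau$ at a fixed time does not increase $\underline D$. We may therefore assume that $\tau$ is bounded and $\beta':=\mathbb E_\infty\tau\ge\beta/2$. Define a probability measure on the change point, the anomaly and the data by
$$\mathbb Q(\gamma,d\rho,d\omega)=\frac1{\beta'}\,\mathbf 1\{\tau\ge\gamma\}\,\pi(d\rho)\,\mathbb P_{\gamma,\rho}(d\omega).$$
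Under $\mathbb Q$, the anomaly has law $\pi$ and is independent of $\gamma$ and the history before $\gamma$.

*Step 1: decomposition of the excess.* Let $R_0=0$ and $R_n=(1+R_{n-1})\ell_n(\rho)$. Summing over $\gamma$ shows that, on $\sigma(\rho)\vee\mathcal F_\tau$, the measure $\mathbb Q$ has density $R_\tau/\beta'$ with respect to $\pi\times\mathbb P_\infty$. Denote the corresponding divergence by
$$\mathcal K=\mathbb E_{\mathbb Q}\log(R_\tau/\beta')\ge0.$$
We can write
$$R_\tau=V\prod_{n=\gamma}^\tau\ell_n,\qquad V=R_{\gamma-1}+\sum_{s=\gamma}^{\tau}\prod_{n=\gamma}^{s-1}\ell_n^{-1}.$$

We claim $\mathbb E_{\mathbb Q}\log V\le C$. For fixed $\rho$, the sum $z=\sum_{n\ge1}\mathbb E_\infty[R_{n-1}^{1/2};\tau\ge n]$ is finite. By (4),
$$z\le\sum_{n\ge1}\mathbb E_\infty[R_n^{1/2};\tau\ge n]\le r(\beta'+z).$$
Hence $\mathbb E_{\mathbb Q}R_{\gamma-1}^{1/2}\le r/(1-r)$. Also by (4), the square roots of the remaining terms of $V$ have total expectation at most $1/(1-r)$. So $\mathbb E_{\mathbb Q}V^{1/2}\le C$, and the claim follows from Jensen's inequality.

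By (1) and optional stopping,
$$\mathbb E_{\mathbb Q}[I(\rho)(\tau-\gamma+1)]=\mathbb E_{\mathbb Q}\sum_{n=\gamma}^\tau(\log\ell_n+G_n).$$
The left side is at most $L+\underline X$. Therefore
$$\underline X\ge\mathcal K+\mathbb E_{\mathbb Q}\sum_{n=\gamma}^\tau G_n-C.\tag{9}$$

*Step 2: the batching term.* Let $m=\lfloor c_0L\rfloor$. By (2) and a Chernoff bound, a sufficiently small constant $c_0$ gives
$$\mathbb Q\Big(\sum_{n=\gamma}^{\gamma+m-1}|\log\ell_n|>L/2\Big)\le e^{Cm-L/2}\le e^{-L/4}.$$
For each value of $\tau$, at most $m$ change points satisfy $\gamma\le\tau<\gamma+m$. Changing measure to $\mathbb P_\infty$ on the event $\prod_{n=\gamma}^\tau\ell_n\le e^{L/2}$ thus gives
$$\mathbb Q(\tau<\gamma+m)\le e^{-L/4}+me^{L/2}/\beta'=o(1/m).\tag{10}$$
As $G_n\le C$, it follows that
$$\mathbb E_{\mathbb Q}\sum_{n=\gamma}^\tau G_n\ge\mathbb E_{\mathbb Q}\sum_{n=\gamma}^{\gamma+m-1}G_n-o(1).$$
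Apply Lemma 4.1 conditionally on $\gamma$ and the earlier history. With (9), this proves the first three bounds and supplies the term $c(K^2/p)\log L$ in the fourth.

*Step 3: the divergence term.* Let $p\ge1$. We may assume $\underline X\le(\log L)^2$, and it remains to show $\mathcal K\ge(K-o(1))\log L$.

Put $s=(\log L)^3/L$. Let $\mathcal E$ be the event that $\tau\ge m$ and that $\max_kd_{k,t}\le s$ for at least half of the periods $t\in(\tau-m,\tau]$. This event depends only on $\rho$ and $\mathcal F_\tau$.

If $\mathcal E$ fails and $\tau\ge\gamma+m$, then (5) gives $\sum_{n=\gamma}^\tau G_n\ge c(\log L)^3$. By (9), (10) and Markov's inequality, $\mathbb Q(\mathcal E)\to1$.

Under $\pi\times\mathbb P_\infty$ the jumps are independent of $\tau$ and the cuts. Markov's inequality gives
$$(\pi\times\mathbb P_\infty)(\mathcal E)\le2\big(2s(E+1)/\delta\big)^K.$$
By data processing,
$$\mathcal K\ge\mathbb Q(\mathcal E)\log\frac1{(\pi\times\mathbb P_\infty)(\mathcal E)}-\log2\ge(K-o(1))\log L.\qquad∎$$

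## 5. Algorithms for Anomaly Detection

The rule has two parts. A tracker moves the cuts toward the jumps at ever finer resolution, and a likelihood statistic raises the alarm. Under Lorden's criterion, the change may occur when the tracker has run for a long time at wrong locations. We arrange that in this case the statistic has a head start large enough to pay for the recovery.

### 5.1. Algorithm for Placing the Batches

Let $p\ge0$. The tracker works in epochs. Epoch $i$ starts at age $t_i$ and lasts $N_i$ periods, where
$$t_0=0,\qquad N_i=N_0+\lfloor\eta t_i\rfloor,\qquad t_{i+1}=t_i+N_i.$$
Here $\eta\le1/4$ is a small constant and $N_0$ is large, depending on $K$. The resolution in epoch $i$ is
$$M_i=\Big\lfloor\frac{N_i}{40\lceil K/p\rceil}\Big\rfloor\ \ (p\ge1),\qquad M_i=\lfloor\sqrt{KN_i}\rfloor\ \ (p=0).$$
For large $N_0$,
$$N_{i+1}\le\tfrac32N_i,\qquad M_i\le M_{i+1}\le2M_i,\qquad M_i\le N_i,\qquad t_{i+1}+1\ge(1+\eta)(t_i+1).\tag{11}$$

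The tracker stores estimated levels, a window $\hat J_k$ for each jump, and an *anchor* $x_k\in\hat J_k$. It is initialized from a fixed member of $\mathcal S_K$. In an epoch with parameters $N$ and $M$, it makes two kinds of measurement.

**Survey.** The parameter set of $\mathcal S_K$ is compact. The map $\rho\mapsto F_\rho=\int_0^{\cdot}\rho$ is injective and continuous in the supremum norm. So there is $\epsilon>0$, depending on $K$, such that $\|F_\rho-F_{\rho'}\|_\infty\le\epsilon$ forces equal levels and $|a_k-a_k'|\le d_0/4$ for all $k$.

Fix a finite grid of mesh at most $\epsilon/(4\max\Lambda)$. For each grid point $t$, place a cut at $t$ during $\lceil N^{1/3}\rceil$ periods. Estimate $F_\rho(t)$ by the average count in $[0,t)$ divided by $\theta$. Choose $\hat\rho\in\mathcal S_K$ minimizing the largest discrepancy on the grid. The next epoch uses the levels of $\hat\rho$ and the windows $\hat J_k=[\hat a_k-d_0/4,\hat a_k+d_0/4]$.

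The survey *succeeds* if all estimates are within $\epsilon/4$ of the truth. In that case the levels are correct, and $\hat J_k$ contains $a_k$ and no other jump. By a Chernoff bound, a survey on post-change data fails with probability at most $N^{-2}$ once $N_0$ is large.

**Probes.** For $0\le l\le\lceil\log_2M\rceil$, put $w_l=2^l/M$ and $n_l=\lceil M2^{-l/4}\rceil$. For each $k$, count each of the intervals
$$[x_k,x_k+w_l]\cap\hat J_k,\qquad [x_k-w_l,x_k]\cap\hat J_k$$
during $n_l$ periods. This takes at most $20M$ periods per jump.

Write $u=a_k-x_k$, with positive and negative parts $u_\pm$. If the preceding survey succeeded, the right interval $P$ has mean count
$$\theta\big[\rho_k|P|+(\rho_{k-1}-\rho_k)\min(u_+,w_l)\big].$$
The left interval has the same expression with the two levels exchanged and $u_-$ in place of $u_+$. Substituting the average counts and the stored levels gives estimates $\hat y_l^\pm$ of $\min(u_\pm,w_l)$. We combine the scales in the spirit of Lepski's method [13]:
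$$\hat u^\pm=\max_l\,(\hat y_l^\pm-w_l/32)_+ .$$
The next anchor is the projection of $x_k+\hat u^+-\hat u^-$ onto the next window.

**Allocation of cuts.** Put $q=1+\lfloor(p-K)_+/(2K)\rfloor$.

If $p\ge1$, every period has cuts at the anchors and at those points
$$x_k\pm\frac{l}{(q-l)M},\qquad 1\le l<q,\tag{12}$$
that lie in $(0,1)$. At least $\min(p,K)$ cuts remain. A probe needs one of them, since the anchor is its other end. So the probes take at most $20M\lceil K/p\rceil\le N/2$ periods. The survey uses one remaining cut and fits in the other half.

If $p=0$, the cuts leave the anchors during measurements. Since $K\ge2$, we can probe $\lfloor K/2\rfloor$ jumps at once. The probes and the survey then take at most $61M\le N$ periods. In all other periods the cuts are at the anchors.

Define $\Psi(m)=\sqrt{Km}$ if $p=0$, and $\Psi(m)=(K^2/p)\log m$ if $p\ge1$.

**Lemma 5.1.** *Let $\kappa>0$ depend only on $\theta,\Lambda,\alpha$. Then $\eta$ and $N_0$ can be chosen so that the following holds. Suppose the tracker has run for $j\ge0$ periods on arbitrary data, and all later data follow $\rho\in\mathcal S_K$. Then the conditional expectation of $\sum G_n$ over the next $m$ periods is at most*
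$$\kappa j+(C+o(1))\Psi(m)\qquad(m\to\infty),$$
*uniformly in $j$, $\rho$ and the past.*

*Proof.* We first analyze one update in a post-change epoch that follows a successful survey. Let $\xi_l^\pm$ be the error of $\hat y^\pm_l$. It is a bounded multiple of a centered Poisson count divided by $n_l$. The count has mean at most $Cn_lw_l$, and $n_lw_l\ge1$. Hence $\mathbb E|\xi_l^\pm|^6\le C(w_l/n_l)^3$. For $\zeta=\max_{l,\pm}(|\xi_l^\pm|-w_l/32)_+$, this gives
$$\mathbb E\zeta^2\le\sum_{l,\pm}\frac{\mathbb E|\xi_l^\pm|^6}{(w_l/32)^4}\le\sum_l\frac C{n_l^3w_l}\le\frac C{M^2}\sum_l2^{-l/4}\le\frac C{M^2}.$$

By construction, $\hat u^\pm\le u_\pm+\zeta$. The smallest scale with $w_l\ge u_\pm$ has $w_l\le2u_\pm+1/M$. Using that scale gives $\hat u^\pm\ge\frac78u_\pm-\frac1{16M}-\zeta$. If the current survey also succeeds, the projection cannot increase the error. The new error $u'$ then satisfies
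$$|u'|\le\frac{|u|}8+\frac1{8M}+2\zeta.\tag{13}$$
In every case $|u'|\le1$.

Let $i_0$ be the epoch containing the first post-change period, and put $i_1=i_0+2$. Fix $k$, and let $v_i$ be $M_i|a_k-x_k|$ in epoch $i$. From (11), (13) and the bound on survey failures,
$$v_{i+1}\le v_i/4+\chi_i,\qquad\mathbb E\chi_i^2\le C\qquad(i\ge i_1),$$
for some $\chi_i\ge0$. Moreover $v_{i_1}\le M_{i_1}d_0$ unless the survey of epoch $i_0+1$ fails. Minkowski's inequality now gives $\Xi_i\ge0$ with
$$v_i\le4^{-(i-i_1)}M_{i_1}d_0+\Xi_i,\qquad\mathbb E\,\Xi_i^2\le C.\tag{14}$$

We next convert anchor errors into distances to cuts. For $v\ge0$, take $l=\lfloor qv/(1+v)\rfloor$ and $y=l/(q-l)$. Then $0\le y\le v$ and
$$v-y=(1+v)(1+y)\Big(\frac v{1+v}-\frac lq\Big)\le\frac{(1+v)^2}q.$$
So whenever the anchors and the points (12) are cuts, the distance from $a_k$ to a cut is at most $M_i^{-1}\min\{v_i,(1+v_i)^2/q\}$. Considering which of the two terms in (14) is larger, this is at most
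$$2\cdot4^{-(i-i_1)}d_0+\frac{(1+2\Xi_i)^2}{qM_i}.\tag{15}$$

Insert (15) in (2) and sum over jumps and periods. Since $Kd_0\le1$ and $N_{i+1}\le\frac32N_i$, the first terms contribute at most $CN_{i_0}$. So do the two epochs $i_0$ and $i_0+1$. These constants do not depend on $\eta$, and $N_{i_0}\le N_0+\eta j$. A small constant $\eta$ therefore makes their total at most $\kappa j/2+O(1)$.

The second terms of (15) contribute at most $CKN_i/(qM_i)$ per epoch in expectation.

If $p\ge1$, this is at most $CK^2/p$, because $\lceil K/p\rceil/q\le3K/p$. By (11), at most $1+C\log(m+1)$ epochs begin during the $m$ periods. The claim follows.

If $p=0$, it is at most $C\sqrt{KN_i}$, and so is the loss during the measurement periods. By (11), the sum over epochs with $t_i\le j+m$ is at most
$$C\sqrt{K(j+m+1)}+O(\log(j+m+2))\le\kappa j/2+C\sqrt{Km}+O(\log m).\qquad∎$$

### 5.2. Algorithm for Raising the Alarm

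With the sign in (3), let $g_n=\pm s(Y_n-\theta)-s\mu/2$. For a small constant $s>0$ and $\kappa=s\mu/8$, we have $\mathbb E_\infty e^{g_n}\le e^{-2\kappa}$. After the change, $g_n$ has mean at least $4\kappa$.

Restart the tracker whenever the sum of $g_n$ over its current run becomes negative. Define
$$H_0=1,\qquad H_n=1+H_{n-1}e^{g_n+\kappa}.$$
Then $\mathbb E_\infty H_n\le1/(1-e^{-\kappa})$. If the current run has age $j$ after period $n$, then $H_n\ge e^{\kappa j}$.

Let $\nu$ be the law of a step function whose levels are uniform on $\Lambda^{K+1}$ and whose jumps are $K$ independent uniform points, put in order. We use the mixture Shiryaev–Roberts statistic [14], with $H_n$ as the weight on the change point:
$$W_n=\log\sum_{t=1}^nH_{t-1}\int\prod_{i=t}^n\ell_i(\rho')\,\nu(d\rho'),$$
$$\tau^*=\inf\{n\ge1:W_n\ge A\},\qquad A=\log\frac{4\beta}{1-e^{-\kappa}}.$$

**Theorem 5.2.** *For any choice of cuts, $\mathbb E_\infty\tau^*\ge\beta$. For all sufficiently large $\beta$,*
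$$\overline X\le\begin{cases}C\min(1,K/E)\,L&\text{with $E$ fixed equal batches},\\ C\sqrt{KL}&\text{with the tracker, if }p=0,\\ (K+CK^2/p+o(1))\log L&\text{with the tracker, if }p\ge1.\end{cases}$$
*If the unbatched process is observed and $\ell_n$ is its likelihood ratio, then $\overline X\le(K+o(1))\log L$.*

*Proof.* Under $\mathbb P_\infty$, $e^{W_n}$ is a nonnegative submartingale with mean at most $n/(1-e^{-\kappa})$. Doob's inequality gives $\mathbb P_\infty(\tau^*\le2\beta)\le1/2$, so $\mathbb E_\infty\tau^*\ge\beta$.

For the delay, fix $\rho$ and $\gamma$ and condition on $\mathcal F_{\gamma-1}$. Let $j$ be the age of the current run. All estimates below are uniform in these choices.

Let $\mathcal N$ be the set of step functions with the levels of $\rho$ and jumps $a'_k\in[a_k,a_k+1/L]$. For large $\beta$, we have $\log\nu(\mathcal N)=-K\log L+O(1)$. Put
$$Z_n=\int\sum_{i=\gamma}^{\gamma+n-1}\log\ell_i(\rho')\,\nu(d\rho'\mid\mathcal N).$$
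Jensen's inequality gives $W_{\gamma+n-1}\ge\kappa j+\log\nu(\mathcal N)+Z_n$. The delay is therefore at most
$$\sigma=\inf\{n\ge1:Z_n\ge b\},\qquad b=A-\log\nu(\mathcal N)-\kappa j=L+K\log L-\kappa j+O(1).$$

Each $\rho'\in\mathcal N$ differs from $\rho$ on a set of length at most $K/L$. By (1) and data processing, the increment of $Z$ in period $i$ has conditional mean at least $I(\rho)-G_i-CK/L$. By (4), this is at least $c$ for large $\beta$. The increments are bounded in absolute value by $C(1+Y_i)$, so a Chernoff bound gives constants $c_1,c_2>0$ with
$$\mathbb P(\sigma>n)\le e^{c_1b-c_2n}.$$
If $b\le0$, then $\mathbb E\sigma\le C$ and we are done. Otherwise $0<b\le2L$ for large $\beta$, and $m=\lceil CL\rceil$ satisfies $\mathbb E(\sigma-m)^+=o(1)$.

Let $Y^*$ be the total count in the period in which $Z$ reaches $b$. For every fixed $u>0$, Jensen's inequality and Wald's identity give
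$$\mathbb EY^*\le u^{-1}\log\big(\mathbb E\sigma\cdot\mathbb Ee^{uY_\gamma}\big)\le u^{-1}\log L+O(1).$$
As $u$ is arbitrary, $\mathbb EZ_\sigma\le b+o(\log L)$. Optional stopping now yields
$$I(\rho)\,\mathbb E\sigma\le L+K\log L-\kappa j+\mathbb E\sum_{i=\gamma}^{\gamma+m-1}G_i+o(\log L).\tag{16}$$

With unbatched data, $G_i=0$. With equal batches, (2) gives $G_i\le C\min(1,K/E)$. Both claims follow from (16).

With the tracker, the loss of each run is at most the loss it would incur if continued for $m$ periods without a restart. By Lemma 5.1, the run in progress at the change contributes at most $\kappa j+(C+o(1))\Psi(m)$. Each later run contributes at most $(C+o(1))\Psi(m)$ in conditional expectation.

By (3), the post-change variables $g_n$ stochastically dominate a fixed i.i.d. sequence with positive mean. So each later run is never restarted with probability at least $c$, and the expected number of later runs is at most $C$. The expected sum in (16) is thus at most $\kappa j+(C+o(1))\Psi(m)$. The terms $\kappa j$ cancel, and $m=\lceil CL\rceil$ gives the stated bounds. ∎

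## 6. Conclusions

When the endpoints of a step anomaly are unknown, any finite number of batch counts fixed in advance loses a constant fraction of the information. Movable batches recover first-order optimality over $\mathcal S_K$ exactly when there is at least one batch per step. One more batch lowers the excess from order $\sqrt{\log\beta}$ to order $\log\log\beta$. With $p$ spare batches, the remaining cost of batching is of order $(K^2/p)\log\log\beta$.

We have not matched the constants $c$ and $C$, and for movable batches with $E\le K$ we have not determined the dependence on $K$ and $E$. The lower bounds apply to any class containing $\mathcal S_K$. The algorithm uses (3), so anomalies that leave the expected total count unchanged would need a different restart mechanism.

## References

[1] T. Banerjee, G. Whipps, P. Gurram, and V. Tarokh, "Cyclostationary statistical models and algorithms for anomaly detection using multi-modal data," arXiv:1807.06945, 2018.

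[2] T. Banerjee, P. Gurram, and G. Whipps, "Minimax-optimal algorithms for detecting changes in statistically periodic random processes," arXiv:1904.04239, 2019.

[3] Y. Oleyaeimotlagh, T. Banerjee, A. Taha, and E. John, "Quickest change detection in statistically periodic processes with unknown post-change distribution," arXiv:2303.02826, 2023.

[4] G. Fellouris and G. Sokolov, "Second-order asymptotic optimality in multisensor sequential change detection," arXiv:1410.3815, 2014.

[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, 2024.

[6] P. Liu, J. Guo, Z. Wang, X. Zhang, and N. Chen, "FAST: Functional adaptive sensing and testing for quickest change detection," arXiv:2611.22581, 2026.

[7] M. Pollak, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, vol. 6, 1978.

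[8] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[9] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, vol. 60, 2012.

[10] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[11] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[12] A. S. Polunchenko and A. G. Tartakovsky, "On optimality of the Shiryaev–Roberts procedure for detecting a change in distribution," *Ann. Statist.*, vol. 38, 2010.

[13] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[14] M. Pollak, "Average run lengths of an optimal method of detecting a change in distribution," *Ann. Statist.*, vol. 15, 1987.
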